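\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\epsilon}

\title{Learnability, Stability, and Concentration at the Same Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general setting of learning, a problem is learnable if and only if it admits a stable algorithm that nearly minimizes the empirical risk. However, the known proofs of this equivalence lose a polynomial amount in the rate. They leave open the possibility that the best algorithms overfit, and that no stability argument can account for their performance. In this paper, we rule out this possibility for every learning problem with a bounded loss. Let $\eps_m$ be the minimax excess risk with $m$ observations. We prove that the minimum empirical risk underestimates the minimum true risk by at most $C\eps_m$ in expectation, where $C$ is a universal constant. We then construct a randomized algorithm that, on every sample, minimizes the empirical risk and is leave-one-out stable, both up to $C\eps_m$. Hence, stability determines the minimax rate up to a universal constant, and inductive and transductive learning have the same rate. We also prove that confidence $1-\delta$ costs only an additive $O(\sqrt{\log(2/\delta)/m})$, and that doubling the sample never improves the minimax rate by more than a universal factor. Finally, we show that the stronger requirement of uniform generalization can always be met at the rate $\sqrt{\eps_m}$, up to a logarithmic factor, and that the square root is necessary.
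\end{abstract}

\section{INTRODUCTION}
Most guarantees in learning theory are obtained in two steps. One shows that an algorithm fits its sample, and then that its performance on the sample carries over to new observations. The second step is often carried out using some form of algorithmic stability. It is natural to ask whether anything is lost by reasoning in this way.

To make the question precise, let $\ZZ$ be a space of observations, let $\HH$ be a space of hypotheses, and let $L:\ZZ\times\HH\to[0,1]$ be a loss. We call such a triple a \emph{learning problem}. A learning algorithm $\LL$ receives a sample $S_m=(Z_1,\ldots,Z_m)$ drawn i.i.d.\ from an unknown distribution $P$ and returns a possibly random hypothesis $H\in\HH$. The true and the empirical risks, and their smallest values, are:
\begin{align*}
R_P(h)&=\EE_{Z\sim P}\,L(Z;h), & R_P^\star&=\inf_{h\in\HH}R_P(h),\\
R_{emp}(h;S_m)&=\frac1m\sum_{i=1}^m L(Z_i;h), & R_{emp}^\star(S_m)&=\inf_{h\in\HH}R_{emp}(h;S_m).
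\end{align*}
We will compare the following two quantities.

\begin{definition}[Minimax Rate]
The worst-case excess risk of $\LL$ with $m\ge0$ observations is $\sup_P\{\EE\,R_P(H)-R_P^\star\}$. The minimax rate $\eps_m$ is its infimum over all learning algorithms.
\end{definition}

\begin{definition}[Optimism]
The optimism of a learning problem with $m\ge1$ observations is $\omega_m=\sup_P\{R_P^\star-\EE\,R_{emp}^\star(S_m)\}$.
\end{definition}

The first quantity measures how hard it is to learn. The second measures how far a training error can fall below the best achievable test error. In binary classification, both are controlled by uniform convergence. In general, however, learnable problems need not satisfy uniform convergence, and empirical risk minimization can fail on them \citep{ssss2010}.

What survives is an equivalence between learnability and stability, proved by \citet{ssss2010}. Its necessity direction discards most of the sample. If $\eps_m=m^{-1/2}$, for example, it certifies a rate of only $m^{-1/8}$, and a more economical subsampling argument certifies $m^{-1/3}$. The same difficulty arises for \emph{uniform generalization}, the information-theoretic form of stability studied by \citet{alabdulmohsin2015,alabdulmohsin2016}. It also arises for concentration, because the standard way of turning a guarantee in expectation into one with confidence $1-\delta$ divides the sample size by $\log(1/\delta)$.

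We will show that, for leave-one-out stability and for concentration, these losses can be removed. The following statements hold for every learning problem and every sample size, with universal constants:
\begin{enumerate}
\item The optimism satisfies $\omega_m=O(\eps_m)$. Consequently, no algorithm overfits in expectation by more than a constant times its own worst-case excess risk.
\item The minimax rate satisfies $\eps_m=O(\eps_{2m})$.
\item There is an algorithm that minimizes the empirical risk up to $O(\eps_m)$ and is leave-one-out stable at the rate $O(\eps_m)$, on every sample.
\item There is an algorithm whose true and empirical risks are both within $O(\eps_m+\sqrt{\log(2/\delta)/m})$ of $R_P^\star$, with a probability of at least $1-\delta$.
\end{enumerate}
For uniform generalization, some loss is unavoidable. We show that it is a square root in the worst case, up to a logarithmic factor.

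The proofs rest on one inequality. We run a given algorithm on a random distribution whose atoms carry exponentially distributed weights. The algorithm learns about these weights only by counting repeated observations. We show that this lets it capture at most half of the advantage enjoyed by a hypothesis chosen with full knowledge of the distribution. The other half is then a lower bound on its excess risk.

After fixing the notation and reviewing earlier work, we recall the notions of stability that will be compared. We then state the main results, their implications, and their limits. All proofs are in the appendices.

\section{Terminology and Notation}
We work in the general setting of learning \citep{vapnik1999}. No structure is imposed on $\ZZ$, $\HH$, or $L$ beyond boundedness. In this setting, the algorithm selects its hypothesis from the same space $\HH$ that defines $R_P^\star$. This assumption is essential, as Section~\ref{sec:tight} shows. We assume that all functions that appear are measurable, which is automatic when $\ZZ$ and $\HH$ are countable.

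For a sample $S=(z_1,\ldots,z_m)$, we write $S^{\setminus i}$ for the sample with $z_i$ removed. Repeated observations are treated as distinct members of a sample. For a randomized algorithm, we write
\[
\bar L(z;S)=\EE_{H|S}\,L(z;H)
\]
for the loss averaged over its internal randomness. As in \citet{ssss2010}, the stability of a randomized algorithm is measured through $\bar L$.

The letter $C$ denotes a positive universal constant, whose value may change between occurrences. The constants hidden by $O(\cdot)$ are universal as well. Logarithms are natural unless a base is shown, and $\II\{\cdot\}$ is the indicator function. Because an algorithm can ignore observations, $\eps_m$ is non-increasing. We assume that $\eps_0>0$, since otherwise the problem can be solved to any accuracy without data.

\section{Related Work}
The sufficiency of stability for generalization is well understood. \citet{bousquet2002} derived concentration bounds from uniform stability. These were improved by \citet{feldman2019} and \citet{bousquet2020}, and the remaining logarithmic factor was recently removed by \citet{nguyen2026}. Our concern is the converse direction, namely whether a stable algorithm with the optimal rate exists at all.

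\citet{mukherjee2006} established the necessity of leave-one-out stability for the consistency of empirical risk minimization, and \citet{ssss2010} extended necessity to all learnable problems. The main converse lemma of the latter work bounds the optimism by $O(\eps_t+t^2/m+m^{-1/2})$ for $2\le t\le m/2$. Its proof runs the given algorithm on the empirical distribution of a sample. We borrow this idea, and Theorem~\ref{thm:optimism} below is a sharp form of that lemma. Bagging is also known to stabilize the predictions of any algorithm at a fixed test point \citep{soloff2024}. This does not control the loss at the deleted observation itself, which is what generalization requires.

A parallel line of work compares inductive learning with the transductive, or leave-one-out, model. In the agnostic case, the general reduction that builds a transductive learner from an inductive one loses a factor of order $1/\eps$ in the sample size at accuracy $\eps$ \citep{asilis2024}. \citet{dughmi2025} showed that there is essentially no loss for binary classification, and asked about the general case. We prove that there is no loss in the general setting of learning, and that a loss does occur if the benchmark is smaller than the algorithm's hypothesis space. In the opposite direction, \citet{adenali2023} and \citet{dughmi2025} converted leave-one-out guarantees into high-probability bounds using a forward and a backward martingale. We use their argument in Theorem~\ref{thm:conc}. The new ingredient is that its premise can always be met.

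Uniform generalization was introduced by \citet{alabdulmohsin2015} and related to concentration and to the robust generalization of \citet{cummings2016} by \citet{alabdulmohsin2016}. Its cost has been studied for particular tasks, such as adaptive statistical queries \citep{nissim2018}. For VC classes, there are recent results on the related notions of information complexity \citep{hanneke2026} and sample compression \citep{cai2026}. In stochastic convex optimization, accurate algorithms must reveal many of their observations \citep{attias2024}. Our lower bound for uniform generalization is a short version of that tracing argument, which goes back to \citet{dwork2015}.

Finally, we use two classical priors: the Bayesian bootstrap \citep{rubin1981} and the Dirichlet process \citep{ferguson1973,blackwell1973}. As far as we know, they have not been applied to these questions before.

\section{Notions of Stability}
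\subsection{Leave-One-Out Stability vs.\ Uniform Generalization}
The following two conditions involve no distribution. They are required to hold on every sample.

\begin{definition}[Empirical Suboptimality]
An algorithm has empirical suboptimality $\alpha$ at size $m$ if, for all $S\in\ZZ^m$:
\[
\frac1m\sum_{i=1}^m\bar L(z_i;S)\le R_{emp}^\star(S)+\alpha.
\]
\end{definition}

\begin{definition}[Leave-One-Out Stability]
An algorithm is leave-one-out stable at the rate $\beta$ at size $m$ if, for all $S\in\ZZ^m$:
\[
\frac1m\sum_{i=1}^m\big|\bar L(z_i;S^{\setminus i})-\bar L(z_i;S)\big|\le\beta.
\]
\end{definition}

We will compare this notion with two others. An algorithm is \emph{uniformly stable} at the rate $\beta$ if $|\bar L(z;S)-\bar L(z;S')|\le\beta$ for all $z$ and all $S,S'\in\ZZ^m$ that differ in one observation. The second notion constrains the hypothesis itself.

\begin{definition}[Uniform Generalization]
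Let $Z_{trn}$ be a uniformly random member of $S_m$. Let $\JJ(Z_{trn};H)$ be the total variation distance between the law of $(Z_{trn},H)$ and the product of its marginals. An algorithm generalizes uniformly at the rate $\beta$ if $\JJ(Z_{trn};H)\le\beta$ for all $P$.
\end{definition}

Equivalently, the expected generalization risk is at most $\beta$ for all $[0,1]$-valued losses, including those unrelated to the problem being solved \citep{alabdulmohsin2015}.

\subsection{Previous Results}
\begin{theorem}[\citealp{ssss2010}]
A problem satisfies $\eps_m\to0$ if and only if it admits a stable algorithm whose expected empirical suboptimality vanishes uniformly over $P$. Moreover, one can achieve replace-one stability $O(m^{-1/2})$ with expected empirical suboptimality $O(\eps_{\lfloor m^{1/4}\rfloor}+m^{-1/2})$.
\end{theorem}

We quote this theorem for comparison only. The underlying device is to use $t\ll m$ of the observations, which gives every notion of stability above at the rate $t/m$. The best bound that this device can provide is $\min_t\{\eps_t+t/m\}$.

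\section{Learning Rates vs.\ Generalization Rates}
\subsection{Bounding the Optimism}
We begin with the inequality on which the other upper bounds depend.

\begin{prop}\label{prop:main}
For every learning problem, all $m\ge0$, and all $n\ge\max\{1,6000m\}$, we have $\omega_n\le2\eps_m$.
\end{prop}

The reasoning is as follows. Suppose that a hypothesis can be tailored to $n$ points drawn from $P$, so that it gains an advantage over $R_P^\star$ on them. We would like to argue that a distribution supported on these points is hard to learn. The uniform distribution is not sufficient for this purpose. For instance, if a hypothesis can favor any ten points, then favoring ten of the observed points is already optimal. We therefore give the points random weights. The best hypothesis now favors the heaviest points, whereas the algorithm only knows which points it saw most often. For exponential weights, the resulting shortfall is a constant fraction of the advantage, whatever the loss may be.

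\subsection{Robustness of Learning Rates}
Proposition~\ref{prop:main} compares two different sample sizes. The next theorem removes this discrepancy. It states that no minimax learning curve has a sharp drop, and that none decays much faster than $1/m$ on any range.

\begin{theorem}\label{thm:regular}
For every learning problem and all $0\le t\le m$, writing $k=(m+1)/(t+1)$, we have:
\[
\eps_t\le C\,k\log(ek)\,\eps_m.
\]
In particular, $\eps_m\le C\eps_{2m}$, and $\eps_m>0$ for all $m$.
\end{theorem}

The proof expands a small sample into a large one using a P\'olya urn. An algorithm that is run on the large sample might do well merely by fitting the repeated observations. Proposition~\ref{prop:main} shows that little can be gained in this way. Combining the two results yields:

\begin{theorem}\label{thm:optimism}
For every learning problem and all $m\ge1$, we have $\omega_m\le C\eps_m$. Hence, for every learning algorithm and every $P$:
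\[
\EE\big[R_P(H)-R_{emp}(H;S_m)\big]\le\EE\big[R_P(H)-R_P^\star\big]+C\eps_m.
\]
\end{theorem}

\subsection{Learnability Implies Stability}
For each $t\ge0$, fix an algorithm $\LL_t$ on $t$ observations whose worst-case excess risk is at most $2\eps_t$. Define an algorithm $\LL^\star$ on samples of any size as follows:
\begin{enumerate}
\item Draw $p$ uniformly from $[1/4,3/4]$.
\item Keep each observation independently with probability $p$. Call the result $T$.
\item Run $\LL_{|T|}$ on $|T|$ observations drawn from $T$ uniformly with replacement.
\end{enumerate}
The algorithm retains a constant fraction of the sample, so subsampling alone would only guarantee a constant rate of stability. Our main theorem shows that much more is true.

\begin{theorem}\label{thm:stable}
For every learning problem and all $m\ge1$, the algorithm $\LL^\star$ has empirical suboptimality $C\eps_m$ and is leave-one-out stable at the rate $C\eps_m$. Conversely, if any algorithm has empirical suboptimality $\alpha$ and is leave-one-out stable at the rate $\beta$ at size $m$, then $\eps_m\le\alpha+\beta$.
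\end{theorem}

Thus, the best guarantee that can be obtained by fitting the sample and appealing to stability is the minimax rate, up to a universal constant.

\subsection{Learnability Implies Concentration}
The minimax rate is defined in expectation. Next, we show that it can be attained with a high probability, by an algorithm whose training error is reliable.

\begin{theorem}\label{thm:conc}
Let $m\ge1$, $0<\delta<1$, and $\Delta=\eps_m+\sqrt{\log(2/\delta)/m}$.
\begin{enumerate}
\item[(a)] For every $P$, with a probability of at least $1-\delta$ over $S_m$, the risks $\EE_{H|S_m}R_P(H)$ and $\EE_{H|S_m}R_{emp}(H;S_m)$ of $\LL^\star$ are both within $C\Delta$ of $R_P^\star$.
\item[(b)] There is an algorithm, depending on $\delta$, such that for every $P$, with a probability of at least $1-\delta$ over $S_m$ and $H$, the risks $R_P(H)$ and $R_{emp}(H;S_m)$ are both within $C\Delta$ of $R_P^\star$.
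\end{enumerate}
\end{theorem}

For example, if $\eps_m$ is of order $\sqrt{d/m}$, splitting the sample into $\log(1/\delta)$ parts gives a bound of order $\sqrt{d\log(1/\delta)/m}$. Theorem~\ref{thm:conc} gives $\sqrt{(d+\log(1/\delta))/m}$. This is the form familiar from VC theory, but it holds here without uniform convergence.

\subsection{Implications}
\subsubsection{Equivalence with Transductive Learning}
In the transductive model, an adversary chooses the entire sample, one observation is hidden at random, and the algorithm competes with the best hypothesis for the entire sample. The optimal rate is:
\[
\tau_m=\inf_{\LL}\sup_{S\in\ZZ^m}\Big\{\frac1m\sum_{i=1}^m\bar L(z_i;S^{\setminus i})-R_{emp}^\star(S)\Big\}.
\]

\begin{corollary}\label{cor:trans}
For every learning problem and all $m\ge1$, we have $\eps_m\le\tau_m\le C\eps_m$.
\end{corollary}

\subsubsection{The Price of Uniform Generalization}
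Theorem~\ref{thm:regular} limits the damage done by subsampling. This gives a bound for the two other notions of stability in terms of $\eps_m$ alone.

\begin{corollary}\label{cor:uniform}
For every learning problem and all $m\ge1$, there is an algorithm on $m$ observations whose worst-case excess risk, rate of uniform generalization, and rate of uniform stability are all at most $C\sqrt{\eps_m\log(e/\eps_m)}$.
\end{corollary}

\subsection{Tightness Results}\label{sec:tight}
Finally, we show that the square root in Corollary~\ref{cor:uniform} is necessary, so that neither notion can replace leave-one-out stability in Theorem~\ref{thm:stable}. We also show that the benchmark must range over the algorithm's own hypothesis space.

\begin{theorem}\label{thm:tight}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] There is a problem with $\eps_m\le1/m$ in which any algorithm that has worst-case excess risk at most $\alpha\in(0,1/48]$ and generalizes uniformly at the rate $\beta$ satisfies $\alpha\beta\ge1/(1152m)$.
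\item[(b)] There is a problem with $\eps_m\le1/m$ in which any algorithm that has worst-case excess risk at most $\alpha\in(0,1/4]$ and is uniformly stable at the rate $\beta$ satisfies $\alpha\beta\ge1/(16m)$.
\item[(c)] For every $0<\eta\le1/2$, there is a problem and a subset $\HH_0\subset\HH$ such that, if $R_P^\star$ and $R_{emp}^\star$ are defined as infima over $\HH_0$ only, then $\eps_m\le2\eta^2$ whereas $\omega_m\ge\eta$ and $\tau_m\ge\eta$.
\end{enumerate}
\end{theorem}

\section{Conclusions}
We proved that, in the general setting of learning, the equivalence between learnability and stability preserves the rate up to a universal constant. Every problem can be learned at its minimax rate by an algorithm that fits its sample, is leave-one-out stable, and generalizes with a high probability. Uniform generalization, by contrast, costs a square root in the worst case.

Our constants are large and we have not tried to optimize them. We do not know whether the logarithm in Theorem~\ref{thm:regular} is necessary. Also, Theorem~\ref{thm:tight}(c) excludes a general extension to improper learning, but it does not decide the question for particular losses, such as the multiclass zero-one loss.

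\appendix
\section{Proof of Proposition \ref{prop:main}}
Fix $P$, and fix an algorithm on $m$ observations with worst-case excess risk $\alpha$. Let $X_1,\ldots,X_n$ be i.i.d.\ from $P$. For $w\in[0,\infty)^n$ and $s\ge0$, define:
\[
G(w,s)=\EE_X\sup_{h\in\HH}\Big\{\sum_{i=1}^n w_i\big(R_P(h)-L(X_i;h)\big)-s\big(R_P(h)-R_P^\star\big)\Big\}.
\]

\begin{fact}\label{fact:G}
The function $G$ is finite, jointly convex, and positively homogeneous. It satisfies $G(0,s)=0$ and is non-decreasing in each $w_i$. If $\sum_iw_i=1$, then $G(w,1)=R_P^\star-\EE\inf_h\sum_iw_iL(X_i;h)$.
\end{fact}

Only the monotonicity needs an argument. For each $h$, the coefficient of $w_i$ has mean zero and is independent of the other $X_j$. By Jensen's inequality, setting $w_i=0$ cannot increase $G$. A convex function on $[0,\infty)$ that is minimized at zero is non-decreasing.

\paragraph{Step 1: running the algorithm on a weighted sample.}
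Let $W$ be uniform on the probability simplex in $\mathbb{R}^n$, independently of $X$, and put $Q=\sum_iW_i\delta_{X_i}$. Draw $m$ indices i.i.d.\ from $W$, and let $N_i$ count the occurrences of $i$. Let $H$ be the output of the algorithm on the corresponding observations. Given $(W,X)$, these observations are i.i.d.\ from $Q$. Therefore:
\begin{equation}\label{eq:upper}
\EE\,R_Q(H)\le\EE\,R_Q^\star+\alpha=R_P^\star-\EE\,G(W,1)+\alpha.
\end{equation}
Now condition on the drawn indices, the values $X_i$ with $N_i>0$, and $H$. Then $W$ is Dirichlet with parameters $1+N_i$, so $W_i$ has mean $(1+N_i)/(n+m)$. The values $X_i$ with $N_i=0$ remain i.i.d.\ from $P$, independently of $W$. Hence, the conditional expectation of $R_Q(H)$ is:
\[
R_P(H)-\sum_{i=1}^nY_i\big(R_P(H)-L(X_i;H)\big),\qquad\text{where } Y_i=\frac{1+N_i}{n+m}\,\II\{N_i>0\}.
\]
Taking the infimum over $H$, and using the independence of $N$ and $X$, gives $\EE\,R_Q(H)\ge R_P^\star-\EE\,G(Y,1)$. Since $Y_i\le2N_i/n$, Fact~\ref{fact:G} gives $G(Y,1)\le G(2N/n,1)\le\frac12G(4N/n,1)$. Combining this with Eq.~(\ref{eq:upper}):
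\begin{equation}\label{eq:half}
\EE\,G(W,1)\le\alpha+\tfrac12\,\EE\,G(4N/n,1).
\end{equation}

\paragraph{Step 2: a second coupling of the counts and the weights.}
We claim that:
\begin{equation}\label{eq:couple}
\EE\,G(4N/n,1)\le\EE\,G(W,1).
\end{equation}
Let $\nu_j$ be the law of the count vector of $j$ draws from $W$. By the Dirichlet integral, $\nu_j$ is uniform over the non-negative integer vectors with sum $j$. By exchangeability, retaining $m$ of $j\ge m$ draws uniformly at random turns $\nu_j$ into $\nu_m$.

Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ exponential with mean one, and put $\sigma=\sum_i\xi_i$, $K_i=\lfloor\xi_i/8\rfloor$, and $M=\sum_iK_i$. The $K_i$ are i.i.d.\ geometric, so $K$ has law $\nu_M$ given $M$. By memorylessness, the remainders $\xi_i-8K_i$ are independent of $K$.

Construct a vector $N'$ as follows. If $M\ge m$, retain $m$ of the $M$ units counted by $K$ uniformly at random. Otherwise, draw $N'$ from $\nu_m$ independently. Given any value of $M$, the vector $N'$ has law $\nu_m$. Hence, $N'$ is independent of $M$ and the remainders, and therefore of $\sigma$.

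Next, we check that $\PP\{M\ge m\}\ge1/2$. The variable $M$ is at least the number of indices with $\xi_i\ge8$, which is binomial with mean $\mu=ne^{-8}\ge2m$. By Chebyshev's inequality:
\[
\PP\{M\le m-1\}\le\frac{\mu}{(\mu/2+1)^2}\le\frac12.
\]
Since $\xi_i\ge8N'_i$ whenever $M\ge m$, we obtain $\EE[\xi_i\,|\,N']\ge4N'_i$ and $\EE[\sigma\,|\,N']=n$.

Finally, $\xi/\sigma$ is uniform on the simplex and is independent of $\sigma$. By homogeneity, Jensen's inequality given $N'$, and monotonicity:
\[
n\,\EE\,G(W,1)=\EE\,G(\xi,\sigma)\ge\EE\,G(4N',n)=n\,\EE\,G(4N/n,1).
\]
This proves Eq.~(\ref{eq:couple}).

\paragraph{Step 3: conclusion.}
Eqs.~(\ref{eq:half}) and (\ref{eq:couple}) give $\EE\,G(W,1)\le2\alpha$. By convexity:
\[
R_P^\star-\EE\,R_{emp}^\star(S_n)=G(\EE W,1)\le2\alpha.
\]
Take the supremum over $P$ and let $\alpha$ decrease to $\eps_m$. \qed

\section{Proof of Theorem \ref{thm:regular}}
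We use the following standard fact \citep{blackwell1973,sethuraman1994}.

\begin{fact}[P\'olya Urn]\label{fact:urn}
Let $a>0$. Generate $Z_1,Z_2,\ldots$ by letting $Z_{j+1}$ be a fresh draw from $P$ with probability $a/(a+j)$, and a uniformly chosen member of $(Z_1,\ldots,Z_j)$ otherwise. This sequence has the same law as a sequence drawn i.i.d.\ from a random discrete distribution $Q$ that satisfies $\EE\,Q=P$.
\end{fact}

\paragraph{The case $t\ge1$.}
Put $n=6000m$, $r=n/t$, and $a=t/(8\log(er))$. Run an algorithm with worst-case excess risk $\alpha$ on the first $n$ terms of the urn, and call its output $H$. We compute $\EE\,L(Z_{n+1};H)$ using both descriptions in Fact~\ref{fact:urn}:
\[
\frac{a}{a+n}\,\EE\,R_P(H)+\frac{n}{a+n}\,\EE\,R_{emp}(H;S_n)=\EE\,R_Q(H)\le\EE\,R_Q^\star+\alpha.
\]
The definition of optimism, applied to each $Q$, gives $\EE\,R_{emp}(H;S_n)\ge\EE\,R_Q^\star-\omega_n$. Also, $\EE\,R_Q^\star\le R_P^\star$. Therefore:
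\begin{equation}\label{eq:urn}
\EE\,R_P(H)-R_P^\star\le\frac{a+n}{a}\,(\alpha+\omega_n)\le9r\log(er)\,(\alpha+\omega_n).
\end{equation}
Let $F$ be the number of fresh draws among the first $n$ terms. Using $\log(er)\le r$:
\[
\EE[F-1]=\sum_{j=1}^{n-1}\frac{a}{a+j}\le a\log\Big(1+\frac na\Big)\le a\log(9r^2)\le\frac t2.
\]
By Markov's inequality, $\PP\{F\le t\}\ge1/2$. This event depends only on the urn's coin tosses, which are independent of the fresh values. Hence, the urn conditioned on $F\le t$ can be simulated from $t$ observations without knowing $P$. Because $R_P(H)-R_P^\star\ge0$, the conditioning at most doubles the left-hand side of Eq.~(\ref{eq:urn}). Letting $\alpha$ decrease to $\eps_n$ and using Proposition~\ref{prop:main}:
\[
\eps_t\le18r\log(er)\,(\eps_n+\omega_n)\le54r\log(er)\,\eps_m.
\]
Since $r\le12000k$, this is the desired bound.

\paragraph{The case $t=0$.}
It suffices to show that $\eps_0\le32\eps_1$. Take an algorithm on one observation with worst-case excess risk $\alpha$, and write $\rho(x,y)=\bar L(y;(x))-\inf_hL(y;h)\ge0$. Its guarantee on a point mass gives $\rho(x,x)\le\alpha$.

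Now take $P=\frac34\delta_x+\frac14\delta_y$, and bound $R_P^\star$ by the expected risk of the output on $x$. This gives:
\[
\tfrac3{16}\big(\rho(x,y)+\rho(y,x)\big)\le\tfrac14\rho(x,y)+2\alpha.
\]
Adding the same inequality with $x$ and $y$ exchanged yields $\rho(x,y)\le32\alpha$ for all $x$ and $y$. Hence, running the algorithm on a fixed $x$ has excess risk at most $32\alpha$ and uses no data. \qed

\section{Proof of Theorem \ref{thm:optimism}}
Let $t=\lfloor m/6000\rfloor$, so that $(m+1)/(t+1)\le6000$. By Proposition~\ref{prop:main} and Theorem~\ref{thm:regular}, we have $\omega_m\le2\eps_t\le C\eps_m$. The second claim follows from $\EE\,R_{emp}(H;S_m)\ge R_P^\star-\omega_m$. \qed

\section{Proof of Theorem \ref{thm:stable}}
For a sample $T$, write $\Phi(T)=\inf_h\sum_{z\in T}L(z;h)$. Let $b_T(z)$ be the expected loss at $z$ of the hypothesis produced from $T$ in the last step of $\LL^\star$. It does not depend on the order of $T$. The guarantee of $\LL_{|T|}$ on the uniform distribution over $T$ implies that, for all samples $T$ and $T'$:
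\begin{equation}\label{eq:boot}
\sum_{z\in T}b_T(z)\le\Phi(T)+2|T|\,\eps_{|T|},\qquad\qquad\Phi(T)\le\sum_{z\in T}b_{T'}(z).
\end{equation}
We will use Theorem~\ref{thm:regular} in the weaker form $\eps_t\le Ck^2\eps_m$.

\begin{lemma}\label{lem:loo}
For all $t\ge0$ and all $U=(z_1,\ldots,z_{t+1})$:
\[
\sum_{i=1}^{t+1}b_{U^{\setminus i}}(z_i)\le\Phi(U)+C(t+1)\,\eps_t.
\]
\end{lemma}

\begin{proof}
For $t=0$, this is the guarantee of $\LL_0$ on a point mass. For $t\ge1$, run $\LL_t$ on $t$ draws with replacement from $U$. Let $N_i$ be the number of draws of index $i$, and let $D=\{i:N_i>0\}$, regarded as a subsample of $U$.

Each index is missed with probability $q=(1-\frac1{t+1})^t\ge1/e$. Given that $i$ is missed, the draws are i.i.d.\ from $U^{\setminus i}$. Splitting the total loss on $U$ into missed and drawn indices gives:
\begin{equation}\label{eq:split}
q\sum_{i=1}^{t+1}b_{U^{\setminus i}}(z_i)+\EE\,\Phi(D)\le\Phi(U)+2(t+1)\,\eps_t.
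\end{equation}
Given $|D|=s$, the set $D$ is a uniformly random set of size $s$. We compare it with sampling with replacement, following \citet{hoeffding1963}. Draw $s$ indices with replacement and complete the distinct ones at random to a set of size $s$. This set is uniformly random and, by symmetry, its indicator vector is the conditional mean of the count vector. Because $w\mapsto\inf_h\sum_iw_iL(z_i;h)$ is concave:
\[
\EE\big[\Phi(D)\,\big|\,|D|=s\big]\ge s\Big(\frac{\Phi(U)}{t+1}-\omega_s\Big).
\]
Since $\EE|D|=(1-q)(t+1)$, we obtain $\EE\,\Phi(D)\ge(1-q)\Phi(U)-\EE\big[|D|\,\omega_{|D|}\big]$.

By Theorems~\ref{thm:regular} and \ref{thm:optimism}, we have $s\,\omega_s\le Ct^2\eps_t/s$ for $1\le s\le t$. By the Cauchy--Schwarz inequality, $t^2/|D|\le\sum_iN_i^2$, and the mean of this sum is $t+t(t-1)/(t+1)\le2t$. Hence, $\EE[|D|\,\omega_{|D|}]\le Ct\eps_t$. Substitute into Eq.~(\ref{eq:split}) and divide by $q$.
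\end{proof}

\begin{lemma}\label{lem:binom}
If $X$ is binomial with parameters $n\ge0$ and $p\ge1/4$, then $\EE\,\eps_X\le C\eps_{n+1}$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:regular}, $\eps_X\le C\,\eps_{n+1}\frac{(n+1)(n+2)}{(X+1)(X+2)}$. The binomial theorem shows that the mean of the fraction is at most $p^{-2}$.
\end{proof}

We now prove the theorem. Fix $S=(z_1,\ldots,z_m)$ and, for the moment, fix $p$. Identify $T$ with its set of indices and define:
\[
u_i=\EE[b_T(z_i)\,|\,i\in T],\qquad v_i=\EE[b_T(z_i)\,|\,i\notin T].
\]
Then $\bar L(z_i;S)=\EE_p[pu_i+(1-p)v_i]$ and $\bar L(z_i;S^{\setminus i})=\EE_p\,v_i$. Let $X$ be binomial with parameters $m-1$ and $p$. Counting an empty $T$ as zero, Lemma~\ref{lem:binom} gives:
\[
\EE\big[|T|\,\eps_{|T|}\big]\le\EE\big[|T|\,\eps_{|T|-1}\big]=pm\,\EE\,\eps_X\le Cm\eps_m.
\]
Given $i\in T$, the set $T\setminus\{i\}$ has the law of $T$ given $i\notin T$. Hence, Lemma~\ref{lem:loo} and Eq.~(\ref{eq:boot}) give:
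\begin{align}
p\sum_iv_i&=\EE\sum_{i\in T}b_{T\setminus\{i\}}(z_i)\le\EE\,\Phi(T)+Cm\eps_m,\label{eq:v}\\
\EE\,\Phi(T)\le p\sum_iu_i&=\EE\sum_{i\in T}b_T(z_i)\le\EE\,\Phi(T)+Cm\eps_m.\label{eq:u}
\end{align}

\paragraph{Empirical suboptimality.}
Because $\EE\,\Phi(T)\le p\,\Phi(S)$, both $\sum_iu_i$ and $\sum_iv_i$ are at most $\Phi(S)+Cm\eps_m$. Averaging over $p$ proves the claim.

\paragraph{Stability.}
Eqs.~(\ref{eq:v}) and (\ref{eq:u}) give $\sum_i(v_i-u_i)\le Cm\eps_m$. It remains to bound the negative terms of this sum. Let $I=\{i:u_i>v_i\}$, and obtain $T'$ from $T$ by resampling the membership of every index in $I$. By Eq.~(\ref{eq:boot}):
\[
\sum_{i=1}^m\EE\Big[\II\{i\in T\}\big(b_T(z_i)-b_{T'}(z_i)\big)\Big]\le Cm\eps_m.
\]
For $i\notin I$, the term vanishes, because $T'$ has the law of $T$ and agrees with it on $i$. For $i\in I$, the event $i\in T$ is independent of $T'$, so the term equals $p(1-p)(u_i-v_i)$. Since $p(1-p)\ge3/16$, we obtain $\sum_{i\in I}(u_i-v_i)\le Cm\eps_m$. Therefore, $\sum_i|v_i-u_i|\le Cm\eps_m$. The claim follows because $\bar L(z_i;S^{\setminus i})-\bar L(z_i;S)=\EE_p[p(v_i-u_i)]$.

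\paragraph{The converse.}
The two assumptions imply that, on every sample:
\begin{equation}\label{eq:conv}
\frac1m\sum_{i=1}^m\bar L(z_i;S^{\setminus i})\le R_{emp}^\star(S)+\alpha+\beta.
\end{equation}
For an i.i.d.\ sample, the mean of the left-hand side is the expected true risk of the algorithm with $m-1$ observations. Since $\EE\,R_{emp}^\star(S_m)\le R_P^\star$, we obtain $\eps_m\le\eps_{m-1}\le\alpha+\beta$. \qed

\section{Proof of Theorem \ref{thm:conc}}
\paragraph{Part (a).}
By McDiarmid's inequality, $R_{emp}^\star(S_m)$ is within $\sqrt{\log(4/\delta)/(2m)}$ of its mean with a probability of at least $1-\delta/2$. That mean lies in $[R_P^\star-\omega_m,R_P^\star]$. The claim about the empirical risk now follows from Theorems~\ref{thm:optimism} and \ref{thm:stable}.

For the true risk, we use the martingale argument of \citet{adenali2023} and \citet{dughmi2025}. Let $\lambda_t=\PP\{|T|=t\}$ in $\LL^\star$. Since $\int_0^1\binom mtp^t(1-p)^{m-t}\,dp=1/(m+1)$, we have $\lambda_t\le2/m$, and so $\sum_t\lambda_t^2\le2/m$. By Lemma~\ref{lem:binom}, $\sum_t\lambda_t\eps_t\le C\eps_m$.

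Let $Z_1,\ldots,Z_{m+1}$ be i.i.d.\ from $P$, let $S_t$ consist of the first $t$ of them, and fix $h\in\HH$. For $0\le t\le m$, define:
\[
D_t=b_{S_t}(Z_{t+1})-L(Z_{t+1};h)\in[-1,1],\qquad V=\sum_{t=0}^m\lambda_t\,\EE[D_t\,|\,S_t].
\]
Let $\mathcal{G}_t$ be the $\sigma$-field of events that are invariant under permutations of $Z_1,\ldots,Z_t$. These fields decrease with $t$, and $D_t$ is $\mathcal{G}_t$-measurable. By exchangeability and Lemma~\ref{lem:loo}, $\EE[D_t\,|\,\mathcal{G}_{t+1}]\le C\eps_t$. Hence, $V\le C\eps_m+M_1+M_2$, where:
\[
M_1=\sum_t\lambda_t\big(\EE[D_t\,|\,S_t]-D_t\big),\qquad M_2=\sum_t\lambda_t\big(D_t-\EE[D_t\,|\,\mathcal{G}_{t+1}]\big).
\]
The first is a sum of martingale differences for increasing $t$, and the second for decreasing $t$. Hoeffding's lemma gives $\EE\,e^{\theta M_j}\le e^{\theta^2/m}$ for $j=1,2$. By the Cauchy--Schwarz inequality, for all $\theta\ge0$:
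\[
\EE\exp\big(\theta(V-C\eps_m)\big)\le e^{4\theta^2/m}.
\]
The average of $V$ over all orderings of $S_m$ is exactly $\EE_{H|S_m}R_P(H)-R_P(h)$. By Jensen's inequality, this average satisfies the same bound. Letting $R_P(h)$ decrease to $R_P^\star$ and optimizing over $\theta$ gives, for all $x\ge0$:
\[
\PP\big\{\EE_{H|S_m}R_P(H)-R_P^\star>C\eps_m+x\big\}\le e^{-mx^2/16}.
\]
Since the true risk is never below $R_P^\star$, part (a) follows.

\paragraph{Part (b).}
The claim is trivial for $m=1$. Otherwise, split the sample into $S'$ and $S''$, of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Run $\LL^\star$ on $S'$ independently $J=\lceil\log_2(3/\delta)\rceil$ times. Return the candidate $H$ with the smallest empirical risk on the entire sample.

By part (a) and Theorems~\ref{thm:regular} and \ref{thm:stable}, with a probability of at least $1-\delta/3$, we have $|R_{emp}^\star(S')-R_P^\star|\le C\Delta$, and the non-negative quantity
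\[
\big(R_P(h)-R_P^\star\big)+\big(R_{emp}(h;S')-R_{emp}^\star(S')\big)
\]
has mean at most $C\Delta$ over a random candidate $h$. On this event, Markov's inequality shows that it is at most $2C\Delta$ for some candidate, except with probability $2^{-J}\le\delta/3$. Moreover, by Hoeffding's inequality, all candidates satisfy $|R_{emp}(h;S'')-R_P(h)|\le C\Delta$, except with probability $\delta/3$.

When all three events hold, the returned hypothesis satisfies:
\[
R_{emp}(H;S_m)\le R_P^\star+C\Delta,\quad R_{emp}(H;S')\ge R_P^\star-C\Delta,\quad R_{emp}(H;S'')\ge R_P(H)-C\Delta.
\]
Both claims follow, because $S''$ contains at least a third of the sample and $R_P(H)\ge R_P^\star$. \qed

\section{Proof of Corollary \ref{cor:trans}}
The upper bound is Eq.~(\ref{eq:conv}) applied to $\LL^\star$. The lower bound follows by taking expectations over an i.i.d.\ sample, as in the argument after Eq.~(\ref{eq:conv}). \qed

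\section{Proof of Corollary \ref{cor:uniform}}
Let $x=\sqrt{\eps_m\log(e/\eps_m)}\le1$ and $t=\lfloor xm\rfloor$. Run $\LL_t$ on $t$ observations chosen from the sample uniformly without replacement. Any given observation is unused with probability $1-t/m$, in which case it is independent of $H$. Hence, the algorithm is uniformly stable and generalizes uniformly at the rate $t/m\le x$. Since $(m+1)/(t+1)\le2/x$ and $x\ge\sqrt{\eps_m}$, Theorem~\ref{thm:regular} gives $\eps_t\le C\eps_m\log(e/\eps_m)/x=Cx$. \qed

\section{Proof of Theorem \ref{thm:tight}}
\paragraph{Part (a).}
Let $d=400m^4$, $\ZZ=\{-1,1\}^d$, $\HH=[-1,1]^d$, and $L(z;h)=\|z-h\|^2/(4d)$. If $P$ has mean $\mu$, the excess risk of $h$ is $\|h-\mu\|^2/(4d)$. The sample mean shows that $\eps_m\le1/(4m)$.

Draw $\mu$ uniformly from $[-1,1]^d$ and let $P$ be the product distribution with mean $\mu$. By assumption, $\EE\|H-\mu\|^2\le4\alpha d$. The posterior mean of $\mu$ is $\hat\mu=\sum_iZ_i/(m+2)$, and:
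\[
\EE\langle H-\mu,\hat\mu-\mu\rangle=\EE\|\hat\mu-\mu\|^2=\frac{2d}{3(m+2)}.
\]
Define $\psi(z)=\langle H-\mu,z-\mu\rangle$. Since $\sum_i(Z_i-\mu)=(m+2)(\hat\mu-\mu)+2\mu$ and $\EE\|\mu\|^2=d/3$:
\[
\EE\sum_{i=1}^m\psi(Z_i)\ge\frac{2d}3-2d\sqrt{\frac{4\alpha}3}\ge\frac d3.
\]
Let $F=\{i:\psi(Z_i)>d/(6m)\}$, so that $\EE\sum_{i\in F}\psi(Z_i)\ge d/6$. We have $\|Z_i-\mu\|^2\le4d$, and $\EE|\langle Z_i-\mu,Z_j-\mu\rangle|\le\sqrt d$ for $i\ne j$. By the Cauchy--Schwarz inequality:
\[
\frac{d^2}{36}\le\EE\|H-\mu\|^2\cdot\EE\Big\|\sum_{i\in F}(Z_i-\mu)\Big\|^2\le4\alpha d\,\big(4d\,\EE|F|+m^2\sqrt d\big).
\]
Therefore:
\[
\PP\Big\{\psi(Z_{trn})>\frac d{6m}\Big\}=\frac{\EE|F|}m\ge\frac1{576\alpha m}-\frac1{80m}.
\]
For a fresh observation $Z$, we have $\EE\,\psi(Z)^2\le4\alpha d$, so the same event has probability at most $144\alpha m^2/d\le3/(400m)$. For each fixed $\mu$, the difference between the two probabilities is at most $\beta$. Averaging over $\mu$:
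\[
\beta\ge\frac1{576\alpha m}-\frac1{50m}\ge\frac1{1152\alpha m}.
\]

\paragraph{Part (b).}
Let $\ZZ=\HH=\{1,2,\ldots\}$ and $L(z;h)=\II\{z>h\}$. Then $R_P^\star=0$, and returning the largest observation gives $\eps_m\le1/(m+1)$.

Let $S^1$ consist of $m$ copies of $1$, and choose $z$ so large that $\bar L(z;S^1)\ge1/2$. Let $P=(1-4\alpha)\delta_1+4\alpha\delta_z$. A sample from $P$ differs from $S^1$ in $4\alpha m$ positions on average. Hence, $\alpha\ge4\alpha(1/2-4\alpha m\beta)$, which is the claim.

\paragraph{Part (c).}
Let $\ZZ=\{1,2,\ldots\}$. For each $B\subset\ZZ$ with $|B|\le m$, include a hypothesis $h_B$ with loss $\II\{z\notin B\}$ and a hypothesis $g_B$ with loss $1-\eta\,\II\{z\in B\}$. Let $\HH_0$ consist of the $g_B$.

Consider the algorithm that returns $h_B$ for the set $B$ of observed points. Write $p_z=P(\{z\})$. Its expected risk exceeds that of any $g_{B'}$ by at most:
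\[
\sum_{z\in B'}p_z\big(\eta-1+(1-p_z)^m\big).
\]
Since $1-(1-p_z)^m\ge\min\{mp_z,1\}/2$, a term is positive only if $p_z<2\eta/m$, and it is then at most $2\eta^2/m$. Hence, $\eps_m\le2\eta^2$.

On the other hand, $R_{emp}^\star(S)=1-\eta$ for every $S\in\ZZ^m$. If $P$ is uniform on $n$ points, every hypothesis in $\HH$ has true risk at least $1-m/n$. Letting $n\to\infty$ gives $\omega_m\ge\eta$ and $\tau_m\ge\eta$. \qed

\end{document}
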